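# How Many Distributions Does the L-Shaped Method Need? An Exact Smoothed Bound for Decision-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-Shaped method for stochastic programs with decision-dependent uncertainty has been observed to generate barely more than one cut per distribution. We study this behavior when first stage costs are random and all other data are arbitrary. Our main tool is a sharp counting version of the isolation lemma: the expected number of near-optimal regions is at most a Laguerre polynomial. It yields an attained bound on the number of distributions that receive a second cut. On grids of fixed dimension this number is at most of order $\sqrt{|\mathcal D|}$, where $|\mathcal D|$ is the number of distributions. For production planning with $m$ facilities, a mean-value inequality reduces the number of distributions visited at all from exponential to $\exp(O(m^{3/4}))$. Both orders are tight.

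## 1 Introduction

Pantuso and Hewitt [17] consider the two-stage stochastic program

$$v^*=\min_{x\in\mathcal X}\ c^\top x+Q(x),\qquad Q(x)=Q_d(x):=\mathbb E_{\mathsf P_d}[Q(x,\xi)]\quad\text{for }x\in\mathcal X_d. \tag{1}$$

The regions $(\mathcal X_d)_{d\in\mathcal D}$ partition $\mathcal X$, and a decision in $\mathcal X_d$ enforces the distribution $\mathsf P_d$. Typically each of $m$ activities is run at one of $J$ levels, so that $|\mathcal D|=J^m$. Their extension of the L-Shaped method uses cuts that act only on the region where they were generated.

Their experiments contain a striking regularity. On the second production planning problem, the average numbers of cuts are as follows.

| Distributions | 4 | 27 | 64 | 256 | 625 | 1024 |
|---|---|---|---|---|---|---|
| Cuts | 6.74 | 32.00 | 72.44 | 267.98 | 636.74 | 1039.58 |

A single cut seems to dispose of nearly every distribution. This cannot hold in the worst case, since all regions may be tied. We therefore ask: *when the costs are random, how many distributions can survive their first cut, and how many need a cut at all?*

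Both questions reduce to counting the regions whose optimal value is within $t$ of $v^*$. Suppose that the unit costs of the activities are independent with densities at most $\phi$, and that consecutive levels are a distance $\gamma$ apart. We prove that the expected number of such regions is at most

$$\sum_{k=0}^m\binom mk\frac{z^k}{k!}\le e^{2\sqrt{mz}},\qquad z=\frac{2(J-1)\phi t}{\gamma}. \tag{2}$$

The sum is the Laguerre polynomial $L_m(-z)$. The bound holds for every feasible set and every recourse function, and it is attained with equality whenever $z\le1$.

Section 2 reviews related work. Section 3 proves (2) and applies it to the method. Section 4 treats production planning, and Section 5 concludes.

## 2 Literature and contribution

Stochastic programs in which decisions select one of finitely many distributions go back to [13], where they are solved by implicit enumeration. The method of [17] replaces enumeration with distribution-specific cuts and is shown there to converge finitely. It has since been applied to carsharing [5] and network design [10].

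The authors of [10] observe that distribution-specific cuts alone force a visit to every distribution. As a remedy they embed second stage problems in the master, which strengthens the dominant-scenario cuts of [17], and they assess the effect computationally. A similar device is used for exogenous uncertainty in [4]. We know of no earlier guarantee that such inequalities leave only subexponentially many distributions to visit, and of no nontrivial bound on the number that are revisited.

Our probabilistic model is that of smoothed analysis [20]. Its basic tool in discrete optimization is the isolation lemma [15]. In the form due to Beier and Vöcking [1], it states that the two best solutions of a binary problem in $m$ variables are within $t$ of each other with probability at most $2m\phi t$. Integer variables are treated in [19], and the gap to the $k$-th best solution, for constant $k$, in [18]. Recent work sharpens the probability of a unique optimum [9] and bounds the stability radius [11]. These results concern the first few solutions. We need values of $t$ at which superpolynomially many solutions are near-optimal.

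Such counts appear in the analysis of branch-and-bound on random instances [6, 2, 7]. Closest to (2) is the work of Borst, Dadush, Huiberts and Tiwari [2], who obtain a factor $e^{2\sqrt{2mt}}$ for binary programs with independent logconcave columns. They count points in knapsacks defined by reduced costs. This requires a linear objective and costs a further factor exponential in the number of constraints.

This paper makes two contributions. The first is the counting theorem, which needs no structure in the objective or the constraints, allows continuous decisions within regions, and is exact. The second is a set of bounds for the L-Shaped method, with matching examples for the numbers of distributions visited and revisited. The proofs use Pajor's counting of shattered sets [16] in the multivalued setting of Haussler and Long [12], the isodiametric inequality, Minty's parametrization of monotone graphs [14], and Dudley's chaining [8].

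## 3 The L-Shaped method under random costs

We use the description of regions by levels from [17, Section 3.3].

**A1.** For $i=1,\dots,m$ there are a vector $a_i$ and disjoint intervals $[l_{ij},b_{ij}]$, $j=1,\dots,J_i$, listed in increasing order and called *levels*. For every $x\in\mathcal X$, the number $a_i^\top x$ lies in one of them. We set $\mathcal D=\prod_i\{1,\dots,J_i\}$ and

$$\mathcal X_d=\{x\in\mathcal X: a_i^\top x\in[l_{i,d_i},b_{i,d_i}]\text{ for all }i\}.$$

Some regions may be empty.

**A2.** The cost vector is $c=c^0+\sum_ig_ia_i$, where the $g_i$ are independent with densities at most $\phi$. All other data are fixed.

The instances of [17] draw the unit production costs from $[60,80]$. Independent uniform draws satisfy A2 with $\phi=1/20$.

Let $\gamma_{ij}=l_{i,j+1}-b_{ij}>0$ be the gaps between levels, and define

$$w_i=\phi\sum_{j<J_i}\frac1{\gamma_{ij}},\qquad w=\sum_{i=1}^m w_i,\qquad \Lambda(t)=\sum_{I\subseteq\{1,\dots,m\}}\frac{(2t)^{|I|}}{|I|!}\prod_{i\in I}w_i .$$

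Since $\sum_{|I|=k}\prod_{i\in I}w_i\le w^k/k!$, we have

$$\Lambda(t)\le\sum_{k\ge0}\frac{(2wt)^k}{(k!)^2}\le\exp\big(2\sqrt{2wt}\big). \tag{3}$$

With $J$ levels per activity and equal gaps, $\Lambda(t)$ is the sum in (2).

### 3.1 Counting near-optimal regions

In this subsection $\mathcal X$ is any nonempty bounded set and $Q$ is any real function on $\mathcal X$ that is bounded below. Put

$$v_d(g)=\inf_{x\in\mathcal X_d}\{c^\top x+Q(x)\},\qquad \mathcal N_t(g)=\{d\in\mathcal D: v_d(g)\le v^*(g)+t\},$$

where $v^*=\min_dv_d$. For a nonempty region, $v_d$ is finite and concave, hence continuous.

A *threshold pair* $(I,\tau)$ consists of a set $I\subseteq\{1,\dots,m\}$ and numbers $\tau_i\in\{1,\dots,J_i-1\}$ for $i\in I$. A set $\mathcal A\subseteq\mathcal D$ *shatters* the pair if, for each $I'\subseteq I$, some $d\in\mathcal A$ has $d_i>\tau_i$ on $I'$ and $d_i\le\tau_i$ on $I\setminus I'$. The next lemma follows the arguments of [16, 12].

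**Lemma 1.** *Every $\mathcal A\subseteq\mathcal D$ shatters at least $|\mathcal A|$ threshold pairs.*

*Proof.* We use induction on $m$. For $m=0$, a nonempty set has one element and shatters the empty pair. For $m\ge1$, let $\mathcal A_j=\{d':(d',j)\in\mathcal A\}$.

Suppose that a pair on the first $m-1$ coordinates is shattered by exactly the slices $\mathcal A_{j_1},\dots,\mathcal A_{j_p}$, where $p\ge1$ and $j_1<\dots<j_p$. Then $\mathcal A$ shatters this pair. It also shatters the $p-1$ extensions with $\tau_m\in\{j_1,\dots,j_{p-1}\}$, using $\mathcal A_{j_1}$ below the threshold and $\mathcal A_{j_p}$ above it.

The pairs obtained in this way are all distinct. By the induction hypothesis there are at least $\sum_j|\mathcal A_j|=|\mathcal A|$ of them. ∎

The key observation is that shattering confines the costs to a set of small diameter.

**Lemma 2.** *For each threshold pair with $|I|=k$,*

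$$\Pr[\mathcal N_t(g)\text{ shatters }(I,\tau)]\le\frac{(2t)^k}{k!}\prod_{i\in I}\frac{\phi}{\gamma_{i,\tau_i}}.$$

*Proof.* Assume $k\ge1$ and fix the coordinates of $g$ outside $I$. Let $E\subseteq\mathbb R^I$ be the set of values of the remaining coordinates for which the pair is shattered. It is closed by continuity of the $v_d$.

Take $g,g'\in E$. Shattering provides $d\in\mathcal N_t(g)$ and $d'\in\mathcal N_t(g')$ such that, for each $i\in I$,

$$d_i>\tau_i\ge d'_i\ \text{ if }g_i\ge g_i',\qquad d_i\le\tau_i<d'_i\ \text{ if }g_i<g_i'.$$

Adding the inequalities $v_d(g)\le v_{d'}(g)+t$ and $v_{d'}(g')\le v_d(g')+t$ gives

$$
\begin{aligned}
2t&\ge[v_d(g)-v_d(g')]-[v_{d'}(g)-v_{d'}(g')]\\
&\ge\inf_{x\in\mathcal X_d,\;x'\in\mathcal X_{d'}}\ \sum_{i\in I}(g_i-g_i')\,a_i^\top(x-x')\\
&\ge\sum_{i\in I}\gamma_{i,\tau_i}|g_i-g_i'|.
\end{aligned}
$$

Thus $E$ is compact, and $\frac12(E-E)$ lies in the cross-polytope $B=\{u:\sum_{i\in I}\gamma_{i,\tau_i}|u_i|\le t\}$. The Brunn–Minkowski inequality yields

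$$\operatorname{vol}E\le\operatorname{vol}\tfrac12(E-E)\le\operatorname{vol}B=\frac{(2t)^k}{k!\prod_{i\in I}\gamma_{i,\tau_i}}.$$

The conditional density of $(g_i)_{i\in I}$ is at most $\phi^k$, and the claim follows. ∎

**Theorem 3.** *Under A1 and A2, for every $t\ge0$,*

$$\mathbb E|\mathcal N_t(g)|\le\Lambda(t).$$

*For any prescribed gaps, any $\phi$, and any $t>0$ with $2t\max_iw_i\le1$, some instance attains equality.*

*Proof.* By Lemma 1, the expectation is at most the sum of the bounds in Lemma 2 over all threshold pairs. This sum is $\Lambda(t)$.

For equality, let the levels be single points with the prescribed gaps, let $a_i$ be the $i$-th unit vector, and let $\mathcal X$ be the resulting grid. Take $c^0=0$ and $Q(x)=\sum_if_i(x_i)$, where $f_i$ has slope $-\theta_{ij}$ between levels $j$ and $j+1$. Choose $\theta_{i1}>\theta_{i2}>\cdots$ so far apart that the windows $|g_i-\theta_{ij}|\le t/\gamma_{ij}$ are disjoint. Give $g_i$ density $\phi$ on these windows. This uses mass $2tw_i\le1$, and the remaining mass is placed elsewhere with density at most $\phi$.

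Moving activity $i$ from level $j$ to level $j+1$ changes the objective by $\gamma_{ij}(g_i-\theta_{ij})$. These increments change sign at most once, from negative to positive. If $g_i$ lies outside all windows, every level but the best costs more than $t$ extra, and we set $u_i=\infty$. If $g_i$ lies in window $j$, exactly one other level costs at most $t$ extra, and its extra cost is $u_i=\gamma_{ij}|g_i-\theta_{ij}|$.

The $u_i$ are independent, and $u_i$ has density $2w_i$ on $[0,t]$. Hence

$$\mathbb E|\mathcal N_t(g)|=\sum_I\Pr\Big[\sum_{i\in I}u_i\le t\Big]=\sum_I\frac{t^{|I|}}{|I|!}\prod_{i\in I}2w_i=\Lambda(t).\qquad∎$$

For binary problems, Theorem 3 bounds the expected number of solutions within $t$ of the optimum by $L_m(-2\phi t)$. Any two distinct solutions shatter a pair with $k=1$, so that case of Lemma 2 recovers the bound of [1].

The gaps become irrelevant if each level carries its own independent set-up cost with density at most $\phi$. In that case, append the level indicators to $x$ and use them as the linear forms in A1. Each has the two levels $\{0\}$ and $\{1\}$, so Theorem 3 and (3) apply with $w=\phi\sum_iJ_i$.

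### 3.2 Visited and revisited distributions

**A3.** The set $\mathcal X$ is compact and each $\mathsf P_d$ has finite support. For $x\in\mathcal X_d$ and each scenario of $\mathsf P_d$, the second stage problem is a linear program with finite value.

Optimal basic dual solutions at a point $x\in\mathcal X_d$ define a *cut*: an affine function $\ell\le Q_d$ with $\ell(x)=Q_d(x)$. Let $\mathcal O_d$ be the finite set of these cuts. Let $\underline Q\le Q$ be an initial bound that does not depend on $g$ and is continuous on each region.

At iteration $k$, Algorithm 1 of [17] computes an optimal solution $(x^k,\mu^k)$ of the relaxed master problem

$$
\begin{aligned}
\min_{x\in\mathcal X,\ \mu}\quad&c^\top x+\mu\\
&\mu\ge\underline Q(x),\\
&x\in\mathcal X_d\implies\mu\ge\ell(x)\quad\text{for each }d\text{ and each cut }\ell\text{ generated for }d.
\end{aligned}\tag{4}
$$

We say that the iteration *visits* the distribution $d^k$ enforced by $x^k$. If the error $e^k=Q(x^k)-\mu^k$ is at most a tolerance $\varepsilon\ge0$, the method stops. Otherwise it adds a cut for $d^k$ at $x^k$. Ties are broken by any measurable rule.

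Let $V$ be the number of distributions visited, $V_2$ the number that receive at least two cuts, and $N$ the total number of cuts. The errors of the initial bound and of a single cut are

$$\eta_0=\max_{x\in\mathcal X}\,[Q(x)-\underline Q(x)],\qquad \eta=\max_{d,\ \ell\in\mathcal O_d,\ x\in\mathcal X_d}[Q_d(x)-\ell(x)].$$

Neither depends on $g$. We call $x\in\mathcal X$ *$t$-optimal* if $c^\top x+Q(x)\le v^*+t$.

**Lemma 4.** *Each iterate $x^k$ is $e^k$-optimal. We always have $e^k\le\eta_0$, and $e^k\le\eta$ if $d^k$ already has a cut. If $\varepsilon=0$, the final master problem has value $v^*$.*

*Proof.* Problem (4) is a relaxation of (1), so $c^\top x^k+\mu^k\le v^*$. Adding $e^k$ proves the first claim. The second follows from the constraints of (4). At termination with $\varepsilon=0$, we have $c^\top x^k+\mu^k\ge c^\top x^k+Q(x^k)\ge v^*$. ∎

The lemma, and all upper bounds below, remain true if further valid inequalities are added to (4). For lower bounds we use (4) as written, with $\varepsilon=0$. We speak of the *plain method* when, in addition, $\underline Q$ is a constant lying strictly below all cuts on $\mathcal X$.

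**Theorem 5.** *Under A1–A3,*

$$\mathbb EV\le\Lambda(\eta_0)\qquad\text{and}\qquad\mathbb EV_2\le\Lambda(\eta).$$

*For any prescribed gaps, any $\phi$, and any $t>0$ with $2t\max_iw_i\le1$, there is an instance with $\eta=t$ on which the plain method has $\mathbb EV_2=\Lambda(\eta)$.*

*Proof.* By Lemma 4, visited distributions belong to $\mathcal N_{\eta_0}$, and those that receive a second cut belong to $\mathcal N_\eta$. Theorem 3 gives both bounds.

For equality, take the instance from the proof of Theorem 3 and write $\alpha_d$ for its recourse values. Add a first stage variable $u\in[-1,1]$ with cost $-1$, and let

$$Q_d(x,u)=\min\{y: y\ge\alpha_d+u,\ y\ge\alpha_d+(1+t)u\}.$$

The two constraints give the two possible cuts, so $\eta=t$. The objective on region $d$ is $v_d+t\max\{u,0\}$, with $v_d$ unchanged.

The first visit to $d$ has $u=1$ and generates the cut $\alpha_d+(1+t)u$. The master value on that region then becomes $v_d-t$. By Lemma 4, a second cut is generated if $v_d<v^*+t$, and only if $v_d\le v^*+t$. The boundary case has probability zero, so $V_2=|\mathcal N_t|$ almost surely. ∎

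### 3.3 A numerical example

Take $m=7$, $J=5$ and $\phi=1/20$, which gives $78{,}125$ distributions. For illustration, let all gaps equal $100$ and let $\eta=250$. Then $2\eta w_i=1$, and

$$\mathbb EV_2\le\sum_{k=0}^7\binom7k\frac1{k!}\approx25.98 .$$

Some instance with these parameters attains this value, and no choice of the distributions exceeds it. For $\eta=1000$ the bound is about $1166$.

### 3.4 A square-root law

Fine partitions are suggested in [17] as a way to approximate a continuous dependence on $x$. We next treat this case with no assumption on the size of the gaps. Neighboring distributions may be unrelated.

**A4.** The vectors $a_i$ are the unit vectors of $\mathbb R^m$. Each coordinate has $J$ levels, and level $j$ lies in $[(j-1)/J,\,j/J]$. All cuts have slopes in $[-L,L]^m$, where $L$ is taken large enough that $\phi L\ge1$.

Suppose that cuts $\ell,\ell'\in\mathcal O_d$ with slopes $\sigma,\sigma'$ are tight at $x,x'\in\mathcal X_d$, respectively. Since $\ell(x')\le\ell'(x')$,

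$$Q_d(x)-\ell'(x)\le(\sigma-\sigma')^\top(x-x'). \tag{5}$$

In particular, $\eta\le\bar\eta:=2Lm/J$.

**Lemma 6.** *For $t>0$, divide $\mathbb R^m$ into half-open cubes of side $\kappa_t=2\sqrt{\phi t/m}$, with a vertex at the origin. The expected number of cubes containing a $t$-optimal point is at most $(2e)^m$.*

*Proof.* Split the cubes meeting $[0,1]^m$ into $2^m$ classes by the parities of their indices. Within a class, the closed edges of the cubes serve as levels. Each coordinate then has at most $1/(2\kappa_t)$ gaps, all of length $\kappa_t$, so $w\le m\phi/(2\kappa_t^2)$.

A $t$-optimal point remains $t$-optimal when $\mathcal X$ is restricted to its class. By Theorem 3 and (3), each class contributes at most $\exp(2\sqrt{m\phi t}/\kappa_t)=e^m$. ∎

**Theorem 7.** *Under A1–A4 there is an absolute constant $C$ such that*

$$\mathbb EV_2\le(C\phi L)^{m/2}\sqrt{|\mathcal D|}.$$

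*If $\varepsilon>0$, then also*

$$\mathbb EN\le|\mathcal D|+(C\phi L)^{m/2}\sqrt{|\mathcal D|}\,\log(2\phi LJ)+\Big(\frac{Cm\phi L^2}{\varepsilon}\Big)^{m/4}.$$

*Proof.* A cube of side $\kappa_t$ meets at most $(\kappa_tJ+2)^m$ regions. A region with a second cut contains an $\bar\eta$-optimal point, and $\kappa_{\bar\eta}J=\sqrt{8\phi LJ}$. Lemma 6 now gives the first bound.

At most $|\mathcal D|$ cuts are first cuts. Group the others by the value $t\in\{\bar\eta,\bar\eta/2,\bar\eta/4,\dots\}$ for which $t/2<e^k\le t$. Only values $t>\varepsilon$ occur, and the iterates in group $t$ are $t$-optimal.

Fix $t$, a cube of side $\kappa_t$, and a region. The intersection of the last two lies in a cube of side $h=\min\{\kappa_t,1/J\}$. Let $k'<k$ be iterations of group $t$ in this intersection. The earlier cut is present in (4) at iteration $k$, so (5) gives

$$(\sigma^k-\sigma^{k'})^\top(x^k-x^{k'})\ge e^k>t/2 .$$

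The points $\zeta^k=x^k/h+\sigma^k/(2L)$ lie in a cube of side $2$. From $\|p+q\|_2^2\ge4p^\top q$ we obtain $\|\zeta^k-\zeta^{k'}\|_2^2>t/(hL)$. A subcube of side $\sqrt{t/(mhL)}$ therefore contains at most one of them.

The conditions $t\le\bar\eta$ and $\phi L\ge1$ imply $mhL/t\ge1/2$. The number of such iterations is thus at most

$$\big\lceil2\sqrt{mhL/t}\,\big\rceil^m\le(16mhL/t)^{m/2}.$$

By Lemma 6, the expected size of group $t$ is at most

$$(2e)^m(\kappa_tJ+2)^m(16mhL/t)^{m/2}.$$

If $\kappa_tJ\ge1$, this is at most $(48e)^m(\phi LJ)^{m/2}$. Such groups have $t\ge m/(4\phi J^2)$, so there are at most $\log_2(16\phi LJ)$ of them.

If $\kappa_tJ<1$, it is at most $(24\sqrt2\,e)^m(m\phi L^2/t)^{m/4}$. Summing this geometric series over $t>\varepsilon$ completes the proof. ∎

For fixed $m$, $\phi$ and $L$, and any tolerance $\varepsilon\ge J^{-2}$, the expected number of cuts is therefore at most

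$$|\mathcal D|+O\big(\sqrt{|\mathcal D|}\log|\mathcal D|\big).$$

The square root cannot be improved.

**Proposition 8.** *For every $m$ and $J\ge16$, there is an instance satisfying A1–A4 with $\phi=L=1$ on which the plain method always has $V_2\ge4^{-m}\sqrt{|\mathcal D|}$.*

*Proof.* Let $\mathcal X_d$ be the cube with center $z_d=(d-\frac12\mathbf 1)/J$ and half-side $1/(4J)$. Let $c=g$ be uniform on $[-\frac12,\frac12]^m$, and take the simple recourse function

$$Q_d(x)=\alpha_d+\|x-z_d\|_1,\qquad\alpha_d=\tfrac12\|z_d-\tfrac12\mathbf 1\|_2^2 .$$

Up to a term independent of $d$, we have $v_d=\frac12\|z_d-z^*\|_2^2$, where $z^*=\frac12\mathbf 1-g\in[0,1]^m$.

Every cut has the form $\alpha_d+\sigma^\top(x-z_d)$ with $\sigma\in\{-1,1\}^m$. With at most one cut, the master value on $\mathcal X_d$ is at most $v_d-m/(8J)$, because $|g_i+\sigma_i|\ge1/2$. This is less than $v^*$ whenever $\|z_d-z^*\|_\infty<1/(2\sqrt J)$. By Lemma 4, all such regions receive a second cut. Each coordinate allows at least $\sqrt J/2-1\ge\sqrt J/4$ choices. ∎

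With $c=0$ and all $\alpha_d=0$, the same argument gives $V_2=|\mathcal D|$. Randomness in the costs is thus essential.

## 4 Application to production planning

We now keep the number of levels fixed and let the number $m$ of facilities grow. The aim is to avoid the first visit to most distributions.

In Variant 2 of [17], facility $f$ processes a volume $x_f\in[0,b]$ at unit cost $C_f$. The volume lies in one of $J$ levels, and the output is $s_f=Y_fx_f$ for a random yield $Y_f$. There are $r$ customer locations with demands $D_q\ge0$. With price $P$, salvage value $O<P$ and transportation costs $H_{fq}\ge0$, the revenue is

$$R(s,D)=\max_{y,o\ge0}\Big\{\sum_{f,q}(P-H_{fq})y_{fq}+O\sum_fo_f\ :\ \sum_qy_{fq}+o_f=s_f,\ \ \sum_fy_{fq}\le D_q\Big\}.$$

Thus $Q_d(x)=-\mathbb E_{\mathsf P_d}R(s,D)$. Variant 1 is the case $r=1$, $H=0$.

**A5.** Under each $\mathsf P_d$, the yields lie in $[0,1]$ and are independent of each other and of the demand vector. The mean $\bar Y_{f,d_f}$ of $Y_f$ depends only on the level of facility $f$. The demand distribution does not depend on $d$.

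### 4.1 A mean-value inequality

Replace each yield by the mean for its chosen level, and keep the demand scenarios. This defines

$$\underline Q(x)=-\mathbb E_D\,R(\bar s,D),\qquad\bar s_f=\bar Y_{f,d_f}x_f\quad\text{for }x\in\mathcal X_d. \tag{6}$$

This Jensen bound can be embedded in the master in the manner of [4, 10]. Using level indicators $\delta_{fj}$, write

$$x_f=\sum_jx_{fj},\qquad l_{fj}\delta_{fj}\le x_{fj}\le b_{fj}\delta_{fj},\qquad\bar s_f=\sum_j\bar Y_{fj}x_{fj},$$

and add one copy of the second stage problem per demand scenario. For $S$ demand scenarios this requires $O(mJ+mrS)$ variables and constraints.

**Lemma 9.** *Under A5, the bound (6) satisfies $0\le Q-\underline Q\le\frac12b(P-O)\sqrt{mr}$ on $\mathcal X$.*

*Proof.* Put $\Delta=P-O$. Linear programming duality gives

$$R(s,D)=\min_{\rho\in[0,\Delta]^r}\Big\{\rho^\top D+\sum_fs_f\lambda_f(\rho)\Big\},\qquad\lambda_f(\rho)=\max\big\{O,\ \max_q(P-H_{fq}-\rho_q)\big\}.$$

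The restriction $\rho_q\le\Delta$ is harmless, since lowering a larger $\rho_q$ to $\Delta$ changes no $\lambda_f$. The function $R$ is concave in $s$, so Jensen's inequality gives $\underline Q\le Q$. The dual formula also gives

$$Q(x)-\underline Q(x)\le\mathbb E\max_{\rho\in[0,\Delta]^r}Z(\rho),\qquad Z(\rho)=\sum_f(\bar s_f-s_f)\lambda_f(\rho).$$

Let $\rho^{(k)}$ be the center of the dyadic subcube of side $2^{-k}\Delta$ containing $\rho$. Then $\mathbb EZ(\rho^{(0)})=0$, and as $\rho$ varies there are at most $2^{kr}$ different increments $Z(\rho^{(k)})-Z(\rho^{(k-1)})$.

Each $\lambda_f$ is $1$-Lipschitz in the maximum norm, and $\|\rho^{(k)}-\rho^{(k-1)}\|_\infty=2^{-k-1}\Delta$. The variables $\bar s_f-s_f$ are independent and centered, with ranges of length at most $b$. By Hoeffding's lemma, each increment is sub-Gaussian with parameter $\nu_k=2^{-k-2}b\Delta\sqrt m$.

The expected maximum of $M$ centered sub-Gaussian variables with parameter $\nu$ is at most $\nu\sqrt{2\ln M}$ [3, Section 2.5]. Since $\sum_{k\ge1}2^{-k}\sqrt k\le\sqrt2$, we conclude that

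$$\mathbb E\max_\rho Z(\rho)\le\sum_{k\ge1}\nu_k\sqrt{2kr\ln2}\le\frac{\sqrt{\ln2}}2\,b\Delta\sqrt{mr}.\qquad∎$$

**Theorem 10.** *Assume A1, A3 and A5, with all gaps at least $\gamma$. Let the unit costs $C_f$ be independent with densities at most $\phi$. Then the L-Shaped method with the bound (6) satisfies*

$$\mathbb EV\le\exp\Big(2\sqrt{\phi(P-O)(J-1)\,b/\gamma}\;\;r^{1/4}m^{3/4}\Big).$$

*Proof.* Apply Theorem 5 and (3), with $w\le m\phi(J-1)/\gamma$ and the bound on $\eta_0$ from Lemma 9. ∎

The theorem includes the case $\varepsilon=0$. With the other parameters fixed and $r=o(m)$, the method therefore proves exact optimality after visiting $e^{o(m)}$ of the $J^m$ distributions in expectation. If set-up costs are random instead, the same bound holds with $J$ in place of $(J-1)/\gamma$.

The dominant-scenario bound of [17] uses the largest mean yield at every level, and it admits no such guarantee. Consider Variant 1 with levels $[0,1]$ and $\{2\}$, and deterministic yields $1$ and $1/2$, respectively. Let $D=2m$, $P=2$, $O=0$ and $C_f\in(0,1)$. Then $v^*=\sum_f(C_f-2)$. The dominant scenario values the second level at $2(C_f-2)<C_f-2$. By Lemma 4, at least $2^m-1$ distributions are visited, even if that bound is imposed in full.

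### 4.2 A matching lower bound

**Theorem 11.** *There are instances of Variant 1 with $J=2$, $b=\gamma=P=2$, $O=0$ and $\phi=1$, satisfying the assumptions of Theorem 10, on which the method with (6) and $\varepsilon=0$ has $\mathbb EV\ge\exp(\Omega(m^{3/4}))$.*

*Proof.* Let $m$ be even. Take levels $\{0\}$ and $\{2\}$, yields uniform on $\{0,1\}$, demand $D=m/2$, and $C_f$ uniform on $[0,1]$. A region corresponds to a set $A$ of active facilities. Its total output $Z_A$ equals $|A|$ plus a sum of $|A|$ independent random signs, and its revenue is $Z_A+D-|Z_A-D|$.

Put $\beta_f=2C_f-1$ and $\beta(A)=\sum_{f\in A}\beta_f$. After adding the constant $D$, the true and mean-value objectives are

$$F(A)=\beta(A)+\mathbb E|Z_A-D|,\qquad\underline F(A)=\beta(A)+\big||A|-D\big| .$$

We first show that $\mathbb E|Z_A-D|\ge\sqrt m/4$ for every $A$. If $|A|\le m/4$, this follows from Jensen's inequality. Otherwise, symmetry and the fourth-moment inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ give

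$$\mathbb E|Z_A-D|\ge\mathbb E\big|Z_A-|A|\big|\ge\sqrt{|A|/3}\ge\sqrt m/4 .$$

Order the costs as $\beta_{(1)}\le\dots\le\beta_{(m)}$, and let $A^*$ consist of the $D$ cheapest facilities. For every $A$,

$$\beta(A)\ge\beta(A^*)+\beta_{(D)}(|A|-D).$$

With probability tending to one, $|\beta_{(D)}|\le1/2$. On this event, the inequality $\mathbb E|Z_A-D|\ge\big||A|-D\big|$ implies

$$F(A)\ge\beta(A^*)+\tfrac12\mathbb E|Z_A-D|\ge\beta(A^*)+\sqrt m/8\quad\text{for all }A. \tag{7}$$

Let $k=\lfloor m^{3/4}/16\rfloor$. Consider the $\binom{2k}k\ge2^k$ sets made of the $D-k$ cheapest facilities and any $k$ of the next $2k$. Each satisfies

$$\underline F(A)\le\beta(A^*)+G,\qquad G=k\big(\beta_{(D+k)}-\beta_{(D-k+1)}\big).$$

The $\beta_f$ are uniform on $[-1,1]$, so $\mathbb EG=2k(2k-1)/(m+1)\le\sqrt m/64$. By Markov's inequality, $G<\sqrt m/8$ with probability at least $7/8$.

For large $m$, this event and (7) hold together with probability at least $1/2$. All the sets just constructed then have $\underline F(A)<\min F$, and each must be visited by Lemma 4. Hence $\mathbb EV\ge2^{k-1}$. ∎

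## 5 Conclusions and future work

We proved an exact bound on the expected number of near-optimal regions under random costs. It gives conditions under which one cut disposes of almost every distribution. It also shows that a compact mean-value inequality reduces the number of distributions visited in production planning to $\exp(\Theta(m^{3/4}))$ in the smoothed worst case.

The analysis has limits. It counts distributions and cuts, not the time spent on the mixed-integer master. It assumes that each master is solved to optimality, whereas the experiments of [17] generate cuts within a single branch-and-bound tree, so we do not claim to predict their numbers. We also do not know whether the logarithm and the dependence on $\varepsilon$ in Theorem 7 are necessary.

Two extensions seem worthwhile. The first is to allow scenarios sampled separately for each distribution, which generally violate A5. The second is to find compact inequalities that use yield variances as well as means. By Theorem 5, any such inequality with bounded error would lower the exponent from $m^{3/4}$ to $\sqrt m$.

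## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35:855–881, 2006.

[2] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. G. Crainic, M. Hewitt, F. Maggioni, and W. Rei. Partial Benders decomposition: general methodology and application to stochastic network design. *Transp. Sci.*, 55:414–435, 2021.

[5] J. Deng and G. Pantuso. Pricing mobility services under decision-dependent demand uncertainty: a carsharing case. arXiv:2606.12165.

[6] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[7] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

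[8] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1:290–330, 1967.

[9] V. Faber and D. G. Harris. The singleton hypergraph is extremal for the Isolation Lemma. arXiv:2607.06171.

[10] S. Fatemi-Anaraki, M. Grunow, G. Pantuso, and S. Weltge. Network flexibility design under endogenous uncertainty. arXiv:2609.31420.

[11] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

[12] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 71:219–240, 1995.

[13] T. W. Jonsbråten, R. J-B Wets, and D. L. Woodruff. A class of stochastic programs with decision dependent random elements. *Ann. Oper. Res.*, 82:83–106, 1998.

[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[15] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

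[16] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[17] G. Pantuso and M. Hewitt. The L-Shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753.

[18] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proc. FOCS*, 2009.

[19] H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Math. Program.*, 110:21–56, 2007.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.
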